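# On the maximality of monotone bifunctions without lower semicontinuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be a BO-maximal monotone bifunction on a convex subset of a Banach space, vanishing on the diagonal. In a reflexive space, $F$ is known to be maximal monotone if it is convex and lower semicontinuous in its second variable. We ask whether either assumption can be moved to the first variable, that is, from the Fitzpatrick transform to the upper Fitzpatrick transform. The semicontinuity can be moved: in a reflexive space, convexity in the second variable and norm upper semicontinuity in the first imply maximal monotonicity. The proof rests on a new KKM lemma. This lemma also shows that, for pseudomonotone bifunctions convex in the second variable, Ky Fan's inequality holds on weakly compact convex sets with norm upper semicontinuity in place of weak upper semicontinuity. The convexity can be moved, for all domains, only in finite dimensions. On a given closed convex set, concavity and upper semicontinuity in the first variable guarantee maximal monotonicity exactly when the set has nonempty relative interior.

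**Keywords:** Monotone bifunction; Equilibrium problem; Fitzpatrick transform; KKM map; Maximal monotone operator

**AMS Subject Classification:** 47H05; 47H04; 49J40; 90C33

## 1. Introduction

Let $C$ be a nonempty convex subset of a real Banach space $X$. By a *bifunction on $C$* we mean a function $F:C\times C\to\mathbb R$ with $F(x,x)=0$ for all $x\in C$. Following Alizadeh and Hadjisavvas [2], we extend it to $X\times X$ by setting $F(x,y)=-\infty$ for $x\notin C$, and $F(x,y)=+\infty$ for $x\in C$, $y\notin C$.

The bifunction is *monotone* if $F(x,y)+F(y,x)\le0$ on $C\times C$. A monotone bifunction is *maximal monotone* if so is the operator
$$A^F(x)=\{x^*\in X^*:\langle x^*,y-x\rangle\le F(x,y),\ \forall y\in C\}.$$
It is *BO-maximal monotone*, after Blum and Oettli [5], if it has the weaker property that, for all $(x,x^*)\in C\times X^*$,
$$\langle x^*,y-x\rangle\le -F(y,x),\ \forall y\in C\quad\Longrightarrow\quad x^*\in A^F(x).\tag{1}$$

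The two notions are compared in [2] by means of the Fitzpatrick transform and the upper Fitzpatrick transform, which are adapted from [6]:
$$\varphi_F(x,x^*)=\sup_{y\in C}\big(\langle x^*,y\rangle+F(y,x)\big),\qquad \varphi^F(x,x^*)=\sup_{y\in C}\big(\langle x^*,y\rangle-F(x,y)\big).$$
When $F$ is BO-maximal monotone, each transform majorizes the duality product and meets it exactly on the graph of $A^F$. To be a representative function of $A^F$, it must also be convex and lower semicontinuous (lsc). This leads to four assumptions, each required for all $y\in C$:

- **(C1)** $F(\cdot,y)$ is concave, which makes $\varphi^F$ convex;
- **(S1)** $F(\cdot,y)$ is upper semicontinuous (usc), which makes $\varphi^F$ lsc;
- **(C2)** $F(y,\cdot)$ is convex, which makes $\varphi_F$ convex;
- **(S2)** $F(y,\cdot)$ is lsc, which makes $\varphi_F$ lsc.

In a reflexive space, a BO-maximal monotone bifunction satisfying (C2) and (S2) is maximal monotone [2, Theorem 3.5]; for closed $C$ see also [1, 6, 11]. There are three other ways to pair a convexity assumption with a semicontinuity assumption. When $F(x,y)=f(y)-f(x)$, all four pairs say that $f$ is convex and lsc. It is therefore natural to ask: *which of the other three pairs also turn BO-maximality into maximality?*

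We will show that the pair (C2), (S1) does so in every reflexive space (Corollary 3.5). Each of the two pairs containing (C1) does so, for all $C$, if and only if $X$ is finite-dimensional (Theorem 4.3). For a given closed $C$ in any Banach space, the pair (C1), (S1) suffices if and only if $C$ has nonempty relative interior (Theorem 4.2).

The first of these results is the main one. Its difficulty is already visible in the equilibrium problem of finding $\bar x\in C$ with $F(\bar x,y)\ge0$ for all $y$ in a weakly compact set $C$. Fan's inequality [10] needs the sets $\{x:F(x,y)\ge0\}$ to be weakly closed. The monotonicity method [4, 5, 7] needs the sets $\{x:F(y,x)\le0\}$ to be closed and convex. Under (C2) and (S1), the former sets are norm closed but need not be convex, while the latter are convex but need not be closed. Lemma 3.1 allows the two properties to be used together.

For $C=X$ reflexive and $F(\cdot,y)$ continuous, maximality without (S2) was stated by Iusem [12, Theorem 3.6(ii)]. Boţ and Grad [6, Remark 2] observed that its proof uses lower semicontinuity, and expressed doubt about the statement. We will see that it is true. When $C=X$ there is a simple reason, since $F(y,\cdot)$ is then automatically continuous. For domains without relative interior, even lower semicontinuity can fail (Example 3.6).

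Unless the weak topology is named, topological terms refer to the norm. Conditions (S1) and (S2) concern the extended functions on $X$; for closed $C$ they amount to semicontinuity on $C$. We write $\operatorname{co}A$ for the convex hull of $A$, $\overline A^{\,w}$ for its weak closure, $d(x,A)$ for the distance from $x$ to $A$, and $t_+=\max\{t,0\}$. The relative interior $\operatorname{ri}C$ is the interior of $C$ in its closed affine hull. Standard facts of convex analysis can be found in [16].

## 2. Semiclosed bifunctions

The two semicontinuity assumptions can be treated together. For $x\in X$ and $y\in C$, set
$$F^+(x,y)=\inf_{r>0}\ \sup_{\|x'-x\|<r}F(x',y).$$
Thus $F^+(\cdot,y)$ is the smallest usc majorant of $F(\cdot,y)$.

**Definition 2.1:** A monotone bifunction $F$ on $C$ is called *semiclosed* if
$$F^+(x,y)\le -F(y,x),\qquad\forall x\in X,\ y\in C.\tag{2}$$

Note that for a semiclosed $F$, the inequality $F^+(x,y)>-\infty$ forces $x\in C$.

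**Proposition 2.2:** *Let $F$ be a monotone bifunction on $C$.*

*(i) If $F$ satisfies (S1) or (S2), then it is semiclosed.*

*(ii) If $F$ is semiclosed, then $F^+$ is finite on $C\times C$ and vanishes on the diagonal. On $C\times C$ it is concave in the first variable under (C1), and convex in the second variable under (C2).*

*(iii) If $F$ satisfies (C2) and (S1), then it is BO-maximal monotone.*

**Proof:** (i) We have $F(\cdot,y)\le-F(y,\cdot)$ on $X$, and one of the two sides is usc.

(ii) The first assertion follows from $F(x,y)\le F^+(x,y)\le-F(y,x)$. Under (C1), the hypograph of $F^+(\cdot,y)$ is the closure of a convex set. Under (C2), $F^+(x,\cdot)$ is a decreasing limit of suprema of convex functions.

(iii) This is the usual Minty argument, as in [5]. Assume the left-hand side of (1), and let $y\in C$ and $y_t=x+t(y-x)$ with $0<t<1$. Then
$$0=F(y_t,y_t)\le tF(y_t,y)+(1-t)F(y_t,x)\le t\big(F(y_t,y)-(1-t)\langle x^*,y-x\rangle\big).$$
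Divide by $t$, let $t\to0$ and use (S1). $\square$

**Remark 1:** The sum of two semiclosed bifunctions on $C$ is semiclosed. In particular, one may add a monotone bifunction satisfying (S1) to one satisfying (S2).

When the domain has relative interior, all four pairs of assumptions suffice. We will use the following theorem of Rockafellar [15]: if $M$ is a maximal monotone operator on a Banach space, with domain $D(M)$, then $M(b)$ is nonempty and bounded for every $b\in\operatorname{int}\operatorname{co}D(M)$.

**Theorem 2.3:** *Assume that $\operatorname{ri}C\ne\emptyset$. If a semiclosed, BO-maximal monotone bifunction $F$ on $C$ satisfies (C1) or (C2), then it is maximal monotone.*

**Proof:** Suppose first that $\operatorname{int}C\neq\emptyset$, and let $x\in\operatorname{int}C$. Set $g=-F^+(\cdot,x)$ under (C1), and $g=F(x,\cdot)$ under (C2). In both cases $g$ is convex on $C$, $g(x)=0$, and
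$$g\le-F^+(\cdot,x)\le-F(\cdot,x)\quad\text{on }C.$$
The middle function is lsc and finite on $C$. By Baire's theorem it is bounded above on some ball contained in $C$. Hence $g$ is continuous on $\operatorname{int}C$ and has a subgradient at $x$. By (1), this subgradient belongs to $A^F(x)$. Thus $\operatorname{int}C\subseteq D(A^F)$.

Let $M$ be a maximal monotone extension of $A^F$, and let $x\in\overline C$ and $x^*\in M(x)$. For $y\in\operatorname{int}C$ and $0<t<1$, the point $y_t=x+t(y-x)$ lies in $\operatorname{int}C$. Taking $y_t^*\in A^F(y_t)$, we obtain
$$F(y_t,y)\ge(1-t)\langle y_t^*,y-x\rangle\ge(1-t)\langle x^*,y-x\rangle.$$
Consequently,
$$\langle x^*,y-x\rangle\le F^+(x,y)\le-F(y,x),\qquad\forall y\in\operatorname{int}C,$$
and in particular $x\in C$. One of the functions $F^+(x,\cdot)$ and $-F(\cdot,x)$ is convex on $C$. A convex function that majorizes an affine function on $\operatorname{int}C$ does so on $C$. Hence the left-hand side of (1) holds, and $x^*\in A^F(x)$. So $M=A^F$ on $\overline C$.

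Assume that some $x_0\in D(M)$ lies outside $\overline C$. A segment joining $x_0$ to an interior point of $C$ contains a boundary point $b$ of $C$, and $b\in\operatorname{int}\operatorname{co}D(M)$. Therefore $A^F(b)=M(b)$ is nonempty and bounded. However, there is $u^*\neq0$ with $\langle u^*,y-b\rangle\le0$ for all $y\in C$, and then $A^F(b)+u^*\subseteq A^F(b)$. This contradiction shows that $M=A^F$.

In the general case we may assume that $0\in C$. Let $Y$ be the closed linear span of $C$. By the Hahn–Banach theorem, $F$ is also BO-maximal monotone in $Y$, so it defines a maximal monotone operator $B:Y\rightrightarrows Y^*$. We have $A^F(x)=\{x^*:x^*|_Y\in B(x)\}$ for $x\in Y$. Let $(x_0,x_0^*)$ be monotonically related to the graph of $A^F$. This graph is nonempty and invariant under addition of $\{0\}\times Y^\perp$, so $x_0\in Y$. The maximality of $B$ now gives $x_0^*\in A^F(x_0)$. $\square$

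The case (C2) of this theorem is close to [6, Corollary 12 and Theorem 14]; see also [13] for nonreflexive spaces. For $C=X$, together with Proposition 2.2, it confirms the statement of Iusem quoted in the Introduction, in every Banach space.

## 3. Bifunctions convex in the second variable

Let $K$ be a convex set. A map $S:K\rightrightarrows K$ is a *KKM map* if $\operatorname{co}\{y_1,\dots,y_m\}\subseteq\bigcup_iS(y_i)$ for all $y_1,\dots,y_m\in K$. By Fan's lemma [9], a KKM map with closed values on a nonempty compact convex set satisfies $\bigcap_yS(y)\ne\emptyset$.

This conclusion can fail if $K$ is only weakly compact and the values are only norm closed. The following lemma is a substitute. It is essential that no closure of the convex hull is taken in (3).

**Lemma 3.1:** *Let $K\subseteq X$ be nonempty, convex and weakly compact, and let $S:K\rightrightarrows K$ be a KKM map with norm closed values. Then there exists $\bar x\in K$ with the following property: for every $y\in K$ and $\varepsilon>0$, there is $z\in K$ such that $\|z-\bar x\|<\varepsilon$ and*
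$$z\in\operatorname{co}\Big(S(y)\cap S\Big(\frac{y+z}2\Big)\Big).\tag{3}$$

**Proof:** We may assume that $K$ lies in the unit ball. By a *polytope* we mean the convex hull of a nonempty finite subset of $K$. For an infinite sequence $p=(P_1,P_2,\dots)$ of polytopes, set
$$K_p=\Big\{\sum_{k\ge1}2^{-k}u_k:\ u_k\in P_k\Big\}.$$
This is a norm compact convex subset of $K$. Applying Fan's lemma to the map $w\mapsto S(w)\cap K_p$ on $K_p$, we fix a point
$$x_p\in K_p\cap\bigcap_{w\in K_p}S(w).$$

*Step 1: Weak cluster sets.* For a finite sequence $s=(P_1,\dots,P_n)$ of polytopes, of length $n\ge0$, set
$$Q_s=\sum_{k=1}^n2^{-k}P_k,\qquad L_s=Q_s+2^{-n}K,$$
where $Q_\emptyset=\{0\}$. The set $L_s$ is weakly compact, and it contains $L_t$ and $K_p$ whenever $t$ and $p$ begin with $s$. Moreover,
$$A\subseteq L_s,\quad a\in\overline A^{\,w}\quad\Longrightarrow\quad d(a,A)\le2^{1-n}.\tag{4}$$
Indeed, take a net $q_i+b_i$ in $A$ converging weakly to $a$, with $q_i\in Q_s$ and $\|b_i\|\le2^{-n}$. Since $Q_s$ is norm compact, we may assume that $q_i\to q$ in norm. Then $\|a-q\|\le2^{-n}$, and (4) follows.

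A *rule* is a map $\sigma$ that assigns a polytope to each finite sequence of polytopes. Define
$$\Omega_s(\sigma)=\{x_p:\ p\text{ begins with }s,\ \ P_{k+1}\supseteq\sigma(P_1,\dots,P_k)\text{ for all }k\ge n\},$$
$$W_s=\bigcap_\sigma\overline{\Omega_s(\sigma)}^{\,w}.$$
The sets $\Omega_s(\sigma)$ are nonempty subsets of $L_s$. They are directed downward, because two rules $\sigma,\sigma'$ can be combined into the rule $t\mapsto\operatorname{co}(\sigma(t)\cup\sigma'(t))$. By weak compactness, $W_s$ is a nonempty subset of $L_s$, and every weakly open set containing $W_s$ contains some $\Omega_s(\sigma)$.

*Step 2: Two properties of $W_s$.* Let $s$ have length $n$. First,
$$d(a,S(w))\le2^{1-n},\qquad\forall a\in W_s,\ w\in L_s.\tag{5}$$
To see this, write $w=q+2^{-n}c$ with $q\in Q_s$ and $c\in K$, and let $\sigma$ be the constant rule $\{c\}$. For every $p$ occurring in the definition of $\Omega_s(\sigma)$, we have $w=q+\sum_{k>n}2^{-k}c\in K_p$. Hence $\Omega_s(\sigma)\subseteq S(w)$, and (4) gives (5).

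Second, let $R$ be any polytope and put $A=\bigcup_{P\supseteq R}W_{(s,P)}$. We claim that $W_s\subseteq\overline A^{\,w}$. If $a\notin\overline A^{\,w}$, there is a weakly open set $V\supseteq A$ with $a\notin\overline V^{\,w}$. For each polytope $P\supseteq R$, choose a rule $\sigma_P$ with $\Omega_{(s,P)}(\sigma_P)\subseteq V$. Define $\sigma(t)=\sigma_P(t)$ if $t$ begins with $(s,P)$ for some $P\supseteq R$, and $\sigma(t)=R$ otherwise. Then
$$\Omega_s(\sigma)=\bigcup_{P\supseteq R}\Omega_{(s,P)}(\sigma_P)\subseteq V,$$
so $a\notin W_s$. This proves the claim. By Mazur's theorem and (4), every $a\in W_s$ therefore satisfies
$$d\Big(a,\ \operatorname{co}\bigcup_{P\supseteq R}W_{(s,P)}\Big)=0,\qquad d\Big(a,\ \bigcup_{P\supseteq R}W_{(s,P)}\Big)\le2^{1-n}.\tag{6}$$

*Step 3: Construction of $z$.* Fix any $\bar x\in W_\emptyset$. Given $y$ and $\varepsilon$, choose $N\ge1$ with $2^{3-N}<\varepsilon/2$. For each $n\ge0$ we construct a finite family of triples $(\lambda,s,a)$, called level $n$. In it, each $s$ has length $n$, each $a$ belongs to $W_s$, and the weights $\lambda$ are positive with sum $1$.

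Level $0$ consists of $(1,\emptyset,\bar x)$. Suppose that level $n$ is given. Let $R_n$ be the convex hull of $y$ and of all polytopes occurring in any of its triples. We obtain level $n+1$ by applying (6), with $R=R_n$, to each triple $(\lambda,s,a)$, as follows.

- If $n<N$, choose a convex combination $\sum_j\mu_ja_j$ within $\varepsilon/(2N)$ of $a$, where $\mu_j>0$, $a_j\in W_{(s,P^j)}$ and $P^j\supseteq R_n$. Replace the triple by the triples $(\lambda\mu_j,(s,P^j),a_j)$.
- If $n\ge N$, choose $P\supseteq R_n$ and $a'\in W_{(s,P)}$ with $\|a'-a\|<2^{2-n}$. Replace the triple by $(\lambda,(s,P),a')$.

No branching occurs after level $N$. So for $n\ge N$ we can write level $n$ as $(\lambda_i,s_{i,n},a_{i,n})_{i\in I}$, with a fixed finite set $I$. For each $i$, the sequences $s_{i,n}$ are initial segments of one infinite sequence $p_i=(P_{i,1},P_{i,2},\dots)$. The points $a_{i,n}$ converge in norm to some $x_i$, with $\|x_i-a_{i,N}\|\le2^{3-N}$. Put
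$$z=\sum_{i\in I}\lambda_ix_i.$$
Since $\|\sum_i\lambda_ia_{i,N}-\bar x\|\le\varepsilon/2$, we have $\|z-\bar x\|<\varepsilon$.

*Step 4: Verification of (3).* From $a_{i,n}\in L_{s_{i,n}}$ we get $d(a_{i,n},K_{p_i})\le2^{1-n}$, so $x_i\in K_{p_i}$. Also $K_{p_i}\subseteq L_{s_{i,n}}$ for every $n\ge N$. Since the values of $S$ are closed, (5) yields
$$x_i\in S(w),\qquad\forall w\in K_{p_i}.\tag{7}$$
By construction, for all $i,j\in I$ and $k\ge1$,
$$y\in P_{j,k},\qquad P_{i,k}\subseteq R_k\subseteq P_{j,k+1}.$$
It follows that $z=\sum_{k\ge1}2^{-k}z_k$ with $z_k\in R_k$. Therefore, for every $j\in I$, we have $y\in K_{p_j}$ and
$$\frac{y+z}2=\frac12\,y+\sum_{k\ge1}2^{-(k+1)}z_k\in K_{p_j}.$$
By (7), each of the finitely many points $x_j$ lies in $S(y)\cap S\big(\frac{y+z}2\big)$. This proves (3). $\square$

A function $g:C\to\mathbb R$ is *explicitly quasiconvex* if, for $u,v\in C$ and $0<t<1$,
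$$g((1-t)u+tv)\le\max\{g(u),g(v)\},$$
with strict inequality when $g(u)\ne g(v)$. Convex functions have this property.

**Theorem 3.2:** *Let $\overline C$ be weakly compact, and let $F$ be a bifunction on $C$ such that $F(x,\cdot)$ is explicitly quasiconvex on $C$ for each $x\in C$. For $y\in C$, let $S(y)$ be the norm closure in $X$ of $\{x\in C:F(x,y)\ge0\}$. If*
$$S(y)\subseteq\{x\in C:F(y,x)\le0\},\qquad\forall y\in C,\tag{8}$$
*then $\bigcap_{y\in C}S(y)\ne\emptyset$.*

**Proof:** We first note that if $y,z\in C$ and $w=(1-t)z+ty$ with $0<t<1$, then
$$F(w,z)\le0\quad\Longrightarrow\quad F(w,y)\ge0.\tag{9}$$
Otherwise explicit quasiconvexity would give $F(w,w)<0$.

Let $K=\overline C$, and set $S(y)=K$ for $y\in K\setminus C$. Then $S$ is a KKM map on $K$. Indeed, only points $y_1,\dots,y_m\in C$ need to be considered, and if $x$ lay in their convex hull with $F(x,y_i)<0$ for all $i$, we would have $F(x,x)<0$.

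Let $\bar x$ be given by Lemma 3.1. For $y\in C$ and $\varepsilon>0$, take $z$ as in that lemma and put $w=(y+z)/2$. By (8), $z\in\operatorname{co}S(y)\subseteq C$, so $w\in C$. Since $z\in\operatorname{co}S(w)$, condition (8) and quasiconvexity give $F(w,z)\le0$. Hence $F(w,y)\ge0$ by (9). Letting $\varepsilon\to0$, we obtain
$$\frac{y+\bar x}2\in S(y),\qquad\forall y\in C.\tag{10}$$

Now fix $y\in C$ and set $y_k=\bar x+2^{-k}(y-\bar x)$ for $k\ge0$. By induction, (10) and (8) show that $y_k\in C$ and $F(y_k,y_{k+1})\le0$ for all $k$. For $k\ge1$ we have
$$y_k=(1-t)y_{k+1}+ty,\qquad t=\frac1{2^{k+1}-1}\in(0,1).$$
Thus (9) gives $F(y_k,y)\ge0$. Since $y_k\to\bar x$, we conclude that $\bar x\in S(y)$. $\square$

Recall that $F$ is *pseudomonotone* if, for $x,y\in C$, $F(x,y)\ge0$ implies $F(y,x)\le0$. Monotone bifunctions are pseudomonotone.

**Corollary 3.3:** *Let $C$ be weakly compact and $F$ be a pseudomonotone bifunction on $C$. Assume that, for each $y\in C$, the function $F(\cdot,y)$ is norm usc and $F(y,\cdot)$ is convex, or merely explicitly quasiconvex. Then there is $\bar x\in C$ such that $F(\bar x,y)\ge0$ for all $y\in C$.*

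**Proof:** Here $S(y)=\{x\in C:F(x,y)\ge0\}$, so (8) is pseudomonotonicity. $\square$

**Remark 2:** Let $C$ be the unit ball of $\ell^2$. Pseudomonotonicity cannot be omitted from Corollary 3.3. Indeed, take $F(x,y)=\langle x-\kappa(x),y-x\rangle$, where $\kappa(x)=(\sqrt{1-\|x\|^2},x_1,x_2,\dots)$ is the classical fixed-point-free map of Kakutani type. Nor can norm upper semicontinuity be replaced by continuity along segments, as is shown by $F(x,y)=f(y)-f(x)$ with $f$ a discontinuous linear functional.

We can now prove the main result.

**Theorem 3.4:** *Assume that the bounded subsets of $C$ are relatively weakly compact. If a semiclosed, BO-maximal monotone bifunction $F$ on $C$ satisfies (C2), then it is maximal monotone.*

**Proof:** Let $(x_0,x_0^*)$ be monotonically related to the graph of $A^F$. Set
$$\psi(x)=\tfrac12\|x-x_0\|^2-\langle x_0^*,x\rangle,\qquad H(x,y)=F(x,y)+\psi(y)-\psi(x).$$
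Since $\psi$ is continuous, $H^+(x,y)=F^+(x,y)+\psi(y)-\psi(x)$. Thus $H$ is a semiclosed bifunction on $C$ satisfying (C2).

Fix $y_0\in C$. Since $F^+(y_0,y_0)=0$, there is $r>0$ such that $F(w,y_0)\le1$ whenever $\|w-y_0\|\le r$. As $\psi$ grows quadratically, we can choose $R>r$ so that
$$\psi(x)-\psi(w)>R/r\qquad\text{whenever }\|x-y_0\|=R,\ \|w-y_0\|\le r.\tag{11}$$
Let $C_R=\{x\in C:\|x-y_0\|\le R\}$. The restriction of $H$ to $C_R\times C_R$ satisfies (8). Indeed, if $y\in C_R$ and $x$ is a limit of points $x_k\in C_R$ with $H(x_k,y)\ge0$, then $0\le H^+(x,y)\le-H(y,x)$, so $x\in C_R$ and $H(y,x)\le0$. Theorem 3.2 therefore provides $\bar x\in C_R$ with
$$0\le H^+(\bar x,y)\le-H(y,\bar x),\qquad\forall y\in C_R.\tag{12}$$

Suppose that $\|\bar x-y_0\|=R$. Put $t=r/R$ and $w=(1-t)y_0+t\bar x$. Then
$$0=F(w,w)\le(1-t)F(w,y_0)+tF(w,\bar x)\le1+tF(w,\bar x),$$
so $F(w,\bar x)\ge-R/r$. By (11), $H(w,\bar x)>0$, contrary to (12). Hence $\|\bar x-y_0\|<R$.

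The function $H^+(\bar x,\cdot)$ is convex on $C$ and vanishes at $\bar x$. By (12), $\bar x$ is a local, hence global, minimizer of it on $C$. Equivalently, $\bar x$ minimizes $F^+(\bar x,\cdot)+\psi$ on $C$. The subdifferential sum rule holds for a proper convex function and a continuous convex function on $X$, without lower semicontinuity of the former [16, Theorem 2.8.7]. So there is $u^*\in\partial(\frac12\|\cdot\|^2)(\bar x-x_0)$ such that
$$\langle x_0^*-u^*,y-\bar x\rangle\le F^+(\bar x,y)\le-F(y,\bar x),\qquad\forall y\in C.$$
By (1), $x_0^*-u^*\in A^F(\bar x)$. The choice of $(x_0,x_0^*)$ now gives
$$0\le\langle-u^*,\bar x-x_0\rangle=-\|\bar x-x_0\|^2.$$
Thus $\bar x=x_0$ and $u^*=0$, so $x_0^*\in A^F(x_0)$. $\square$

Combining this theorem with Proposition 2.2, we obtain the following.

**Corollary 3.5:** *Let $X$ be reflexive and $F$ be a monotone bifunction on the convex set $C$. If $F(y,\cdot)$ is convex and $F(\cdot,y)$ is usc for every $y\in C$, then $F$ is maximal monotone.*

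Under (S2), Theorem 3.4 reduces in reflexive spaces to the known criterion of [1, 2, 6, 11] for bifunctions on a convex set. The proofs in [2, 6] use the identity $(\varphi^F)^*(x^*,x)=\varphi_F(x,x^*)$, which they derive from $F(y,\cdot)^{**}=F(y,\cdot)$. Existence results based on regularizing $F(y,\cdot)$ can be found in [8]. The next example shows that the assumptions of Corollaries 3.3 and 3.5 imply neither (S2) nor the closedness conditions of [7, 10].

**Example 3.6:** Let $C=\{x\in\ell^2:x_k\ge0,\ \sum_kx_k\le1\}$, a weakly compact convex set. For $k\ge1$ let $b_k(t)=(1-2^kt)_+$, and define
$$F(x,y)=\sum_{k\ge1}b_k(x_k)(x_k-y_k)+\sum_{k\ge1}\big(x_k-\tfrac12\big)_+\,b_k(y_k).$$
Then $F(x,x)=0$ and $F(x,\cdot)$ is convex. The terms of the first series are bounded in absolute value by $2^{-k}+y_k$, and the second series is locally finite in $x$. Hence $F(\cdot,y)$ is continuous on $C$.

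To check monotonicity, consider the contribution of the $k$th coordinate to $F(x,y)+F(y,x)$, assuming by symmetry that $x_k\ge y_k$. It equals $(b_k(x_k)-b_k(y_k))(x_k-y_k)$ if $x_k\le\frac12$, and $b_k(y_k)(y_k-\frac12)$ otherwise. Both are nonpositive.

Let $e_k$ be the unit vectors and $z_n=(e_2+\dots+e_{n+1})/n$. Then $z_n\to0$ and $F(e_1,z_n)=-\frac12$, while $F(e_1,0)=\frac12$. So $\{x:F(e_1,x)\le0\}$ is not closed. Moreover, $e_j\to0$ weakly and
$$F(e_j,te_1)=\tfrac12-t\ge0\quad(j\ge2,\ 0\le t\le\tfrac12),\qquad F(0,\tfrac12e_1)=-\tfrac12.$$
Thus $\{x:F(x,\frac12e_1)\ge0\}$ is not weakly closed. The weaker condition of Brézis, Nirenberg and Stampacchia [7] fails as well. It requires $F(x,y)\ge0$ whenever $x_\alpha\to x$ weakly and $F(x_\alpha,\cdot)\ge0$ on the segment $[x,y]$.

**Remark 3:** Theorem 3.5 of [2] also covers the more general normal bifunctions of that paper, whose domain need not be convex. Corollary 3.5 does not extend to them. Let $f$ be a linear functional on $\ell^2$ with $f(e_n)=-n$. Set $F(x,y)=f(y)-f(x)$ if $x\in\{e_1,e_2,\dots\}$, and $F(x,y)=-\infty$ otherwise. This normal bifunction is monotone, usc in $x$, and affine in $y$ for each $x$ in its domain. Since $\varphi_F\equiv+\infty$, it is BO-maximal monotone and $A^F$ has empty graph.

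## 4. Bifunctions concave in the first variable

If $F$ is already known to be maximal monotone, then (C1) and (S1) make $\varphi^F$ a representative function of $A^F$ [3, Lemma 3]. We now show that these two assumptions do not by themselves turn BO-maximality into maximality. In the counterexamples, the left-hand side of (1) never holds.

**Lemma 4.1:** *Let $G$ be a bifunction on $C$ such that, for all $x,y\in C$,*
$$G(x,y)+G(y,x)\ge-\|x-y\|,\tag{13}$$
$$\inf_{v\in C\setminus\{x\}}\frac{G(x,v)}{\|v-x\|}=-\infty.\tag{14}$$
*Then the bifunction given on $C\times C$ by $F(x,y)=-G(y,x)-\|x-y\|$ is BO-maximal monotone, and $A^F$ has empty graph.*

**Proof:** Monotonicity follows from (13). The left-hand side of (1) would imply $G(x,y)\ge-(1+\|x^*\|)\|y-x\|$ for all $y\in C$, which (14) excludes. So (1) holds. By monotonicity, any $x^*\in A^F(x)$ would satisfy the left-hand side of (1). Hence $A^F(x)=\emptyset$. $\square$

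**Theorem 4.2:** *Let $C$ be a nonempty closed convex subset of a Banach space. The following are equivalent:*

*(i) $\operatorname{ri}C\ne\emptyset$.*

*(ii) Every BO-maximal monotone bifunction on $C$ satisfying (C1) and (S1) is maximal monotone.*

*(iii) For every such bifunction $F$, the graph of $A^F$ is nonempty.*

**Proof:** Theorem 2.3 gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is clear. Assume that $\operatorname{ri}C=\emptyset$. To disprove (iii), it is enough to construct $G$ as in Lemma 4.1 with every $G(x,\cdot)$ convex and lsc.

For $x\in C$ and $\varepsilon>0$, let
$$N_\varepsilon(x)=\Big\{u\in X^*:\sup_{v\in C}\langle u,v-x\rangle<\varepsilon\Big\}.$$
We claim that for every $M>0$ there are $u\in N_\varepsilon(x)$ and $v\in C$ with
$$\langle u,v-x\rangle<-M\|v-x\|.\tag{15}$$
Suppose not. Given $v\in C\setminus\{x\}$, put $h=-\varepsilon(v-x)/(M\|v-x\|)$. Then $\langle u,h\rangle\le\varepsilon$ for all $u\in N_\varepsilon(x)$, so $x+h\in C$ by the separation theorem. Repeating the argument with $x+h$ in place of $v$, we get $x-h\in C$. Hence the cone generated by $C-x$ is a subspace, and $C-x$ contains its ball of radius $\varepsilon/M$. Since $C$ is closed, $x\in\operatorname{ri}C$, a contradiction.

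Fix a well-ordering of $X^*\times C$. For $x\in C$, define recursively $(u_n,v_n)=(u_n(x),v_n(x))$ to be the first pair such that
$$u_n\in N_{2^{-n}}(x),\qquad\langle u_1+\dots+u_n,v_k-x\rangle<-k\|v_k-x\|\quad(k=1,\dots,n).\tag{16}$$
Such a pair exists. Indeed, apply (15) with $M=n+\|u_1+\dots+u_{n-1}\|$, and with $\varepsilon\le2^{-n}$ small enough to preserve the previous $n-1$ strict inequalities.

For fixed pairs, the conditions (16) are open in $x$. Choose $r_n(x)\in(0,1]$ so that the first $n$ pairs of $x$ satisfy the conditions of stages $1,\dots,n$ at every point of $C$ at distance less than $r_n(x)$ from $x$. Then
$$\|x-y\|<\min\{r_n(x),r_n(y)\}\quad\Longrightarrow\quad u_n(x)=u_n(y).\tag{17}$$
Indeed, suppose that the pairs of $x$ and $y$ agree before stage $m\le n$. The $m$th pair of each point is then admissible for the other, so they agree at stage $m$ by minimality.

For $x,y\in C$ define
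$$g_n(x,y)=\max\Big\{\langle u_n(x),y-x\rangle,\ \sup_{u\in N_{2^{1-n}}(x)}\langle u,y-x\rangle-2^{-n}r_n(x)\Big\}.$$
This function is convex and lsc in $y$, vanishes for $y=x$, and satisfies $-2^{-n}\le g_n\le2^{1-n}$. Hence $G=\sum_{n\ge1}g_n$ converges uniformly and defines a bifunction on $C$ that is convex and lsc in $y$.

To prove (13), we show that
$$g_n(x,y)+g_n(y,x)\ge-2^{-n}\|x-y\|.\tag{18}$$
If $u_n(x)=u_n(y)$, the left-hand side is nonnegative. Otherwise, by (17) and symmetry, we may assume that $r_n(x)\le\|x-y\|$. Let $\alpha=\langle u_n(y),y-x\rangle$, and choose $\theta\in(0,1]$ with $\theta\alpha=\min\{\alpha,2^{-n}\}$. Then $g_n(y,x)\ge-\theta\alpha$. On the other hand,
$$\sup_{v\in C}\langle\theta u_n(y),v-x\rangle=\theta\sup_{v\in C}\langle u_n(y),v-y\rangle+\theta\alpha<2^{1-n}.$$
Thus $\theta u_n(y)\in N_{2^{1-n}}(x)$, and $g_n(x,y)\ge\theta\alpha-2^{-n}r_n(x)$. This gives (18).

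To prove (14), fix $x$ and $k$. Put $v=v_k(x)$, which differs from $x$ by (16), and $y_t=x+t(v-x)$ for $0<t\le1$. For each $n$, we have $g_n(x,y_t)=t\langle u_n(x),v-x\rangle$ when $t$ is small. By convexity, $g_n(x,y_t)\le2^{1-n}t$ for all $t$. Hence (16) gives, for every $m\ge k$,
$$\limsup_{t\to0}\frac{G(x,y_t)}t\le-k\|v-x\|+2^{1-m}.$$
Letting $m\to\infty$, we see that the infimum in (14) is at most $-k$. Since $k$ is arbitrary, (14) follows. $\square$

The construction above imposes no regularity on $F(x,\cdot)$. To settle the remaining pair (C1), (S2), we give a jointly continuous counterexample on a suitable domain.

**Theorem 4.3:** *For a Banach space $X$, the following are equivalent:*

*(i) $X$ is finite-dimensional.*

*(ii) Every BO-maximal monotone bifunction on a convex subset of $X$ that satisfies (C1) and one of (S1), (S2) is maximal monotone.*

*(iii) Every BO-maximal monotone bifunction on a closed convex set $C\subseteq X$ that satisfies (C1) and is continuous on $C\times C$ is maximal monotone.*

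**Proof:** In finite dimensions every nonempty convex set has nonempty relative interior, so (i)$\Rightarrow$(ii) follows from Theorem 2.3. The implication (ii)$\Rightarrow$(iii) is clear.

Let $X$ be infinite-dimensional. It contains a normalized basic sequence $(e_k)$ [14, Theorem 1.a.5]. For $x=\sum_kx_ke_k$ in its closed span, we have $x_k\to0$ and $|x_k|\le L\|x\|$ for a constant $L$. Let $C$ be the closed convex cone of those $x$ with all $x_k\ge0$. For $n\ge1$ and $x\in C$, set
$$\rho_n(x)=\sup_{j\ge1}\ \min\Big\{\frac1j,\ 1-4^n\sup_{k\ge j}x_k\Big\}.$$
This function is Lipschitz and takes values in $(0,1]$. The supremum over $j$ is attained at some $j\le1/\rho_n(x)$, and therefore
$$x_k<4^{-n},\qquad\forall k\ge1/\rho_n(x).\tag{19}$$
For $k\ge1$ let
$$\theta_{n,k}(x)=\big(1-|k-1-1/\rho_n(x)|\big)_+.$$
For fixed $n$, these functions form a locally finite partition of unity on $C$, and at most two of them are nonzero at any point. Since $\theta_{n,k}$ vanishes where $\rho_n\le1/k$, it is Lipschitz, say with constant $L_{n,k}$. Choose $0<\delta_{n,k}\le4^{-n}$ with $\sum_{n,k}nL_{n,k}\delta_{n,k}\le1$, and define
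$$G(x,y)=\sum_{n\ge1}n\sum_{k\ge1}\theta_{n,k}(x)\max\{x_k-y_k,-\delta_{n,k}\}.$$
By (19), the inner sum is at most $4^{-n}$ in absolute value. So $G$ is continuous on $C\times C$. It is convex in $y$ and vanishes on the diagonal.

Let $c_{n,k}$ be the point of $[-\delta_{n,k},\delta_{n,k}]$ nearest to $x_k-y_k$. The corresponding maxima in $G(x,y)$ and $G(y,x)$ are at least $c_{n,k}$ and $-c_{n,k}$, respectively. Hence
$$G(x,y)+G(y,x)\ge\sum_{n,k}n\big(\theta_{n,k}(x)-\theta_{n,k}(y)\big)c_{n,k}\ge-\|x-y\|,$$
which is (13).

Finally, given $x$ and $n$, choose $k$ with $\theta_{n,k}(x)\ge\frac12$ and put $v=x+\delta_{n,k}e_k\in C$. All terms of $G(x,v)$ are nonpositive, so
$$G(x,v)\le-\frac n2\,\delta_{n,k}=-\frac n2\,\|v-x\|.$$
This proves (14). The bifunction $F$ of Lemma 4.1 is then continuous on $C\times C$, concave in its first variable and BO-maximal monotone, while $A^F$ has empty graph. Thus (iii) fails. $\square$
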